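# A Short Proof of Termination for Bayesian Statistical Model Checking

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical Model Checking, Sequential Hypothesis Testing, Bayes Factor, Termination

**Abstract**

The Bayesian Statistical Model Checking algorithm of Jha, Clarke, Langmead, Legay, Platzer and Zuliani draws independent traces of a stochastic model until the posterior odds favor one of two hypotheses strongly enough. Their main theorem says that, under a Beta prior or a finite mixture of Beta priors, the algorithm stops with probability one. We prove this theorem in under a page, from the mean and variance of a Beta distribution and the classical limit theorems for coin tossing. The proof covers every value of the true probability, including the threshold being tested. A separate short argument extends termination to every prior distribution on $(0,1)$ that gives both hypotheses positive probability.

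# 1 Introduction

Statistical Model Checking uses simulation to decide whether a stochastic model satisfies a property with probability at least $\theta$. Each simulation is a coin toss whose bias $p$ is unknown. Jha *et al.* [7, 8] proposed to put a prior on $p$ and to keep simulating until the posterior odds of $p\geqslant\theta$ against $p<\theta$ leave an interval $[1/T,T]$. The number of simulations is not fixed in advance, so one has to prove that the procedure stops. The delicate case is $p=\theta$, where the data have no drift towards either hypothesis.

Our proof never evaluates or approximates the odds. While the algorithm is running, the posterior has substantial mass on both sides of $\theta$. Its spread after $n$ samples is $O(1/\sqrt n)$, so the number of successes must lie within $O(\sqrt n)$ of $n\theta$. Each doubling of the sample size gives an independent chance, eventually bounded away from zero, of violating this constraint.

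This paper contributes:

- A short proof of the termination theorem of [7] that treats Beta priors and their finite mixtures together, for all $p\in[0,1]$, $\theta\in(0,1)$ and $T>1$. The whole proof is Appendix A.1.
- An extension, independent of that proof, to all priors on $(0,1)$ that give positive probability to both hypotheses.

# 2 Background and Related Work

As in [7], traces are drawn independently from a fixed model, and each one either satisfies the property or does not. The algorithm therefore sees independent Bernoulli variables $X_1,X_2,\ldots$ with a common parameter $p$. We write $P_p$ for their law and put $S_n=X_1+\cdots+X_n$.

## 2.1 Facts from Elementary Probability

We use three textbook facts (see [5] for the last two).

- **Beta moments.** For $a,b>0$, the Beta$(a,b)$ distribution, whose density on $(0,1)$ is proportional to $u^{a-1}(1-u)^{b-1}$, has mean $m=a/(a+b)$ and variance $m(1-m)/(a+b+1)$.
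- **Weak law of large numbers.** For $p\in[0,1]$ and $\varepsilon>0$, we have $P_p(|S_n/n-p|\geqslant\varepsilon)\leqslant 1/(4n\varepsilon^2)$.
- **De Moivre–Laplace theorem.** For $p\in(0,1)$ and $d>0$, the probability $P_p(|S_n-np|\leqslant d\sqrt n)$ tends to $P\big(|Z|\leqslant d/\sqrt{p(1-p)}\big)$, where $Z$ is standard normal. We need only that this limit is less than $1$.

## 2.2 Existing Termination Arguments

The argument in [7, Appendix C] expands incomplete Beta integrals into binomial series, and uses a second calculation for mixtures. It also has a gap. It concludes that the odds exceed $T$ once the number of successes passes a constant, regardless of the number of failures. For the uniform prior and $\theta=1/2$, however, the odds equal $1$ whenever successes and failures are equally many. The cause is that inequality (11) of [7], which holds for a fixed number $a$, is applied with an $a$ that depends on the summation index. We use no result from that appendix.

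Termination is an old topic in sequential analysis. Stein [11] proved it for Wald's test [12] by cutting the sample into independent blocks. Berk [2] and Wijsman [13] gave sufficient conditions for tests of composite hypotheses. We do not rely on those conditions, and make no claim about whether they cover $p=\theta$.

The closest earlier argument we know for $p=\theta$ is "sampling to a foregone conclusion", found in Robbins [10] and Anscombe [1] and discussed from a Bayesian viewpoint in [9]. By the law of the iterated logarithm, a centered random walk crosses every square-root boundary. To apply this to the present algorithm, one would add a normal approximation to the posterior, and treat $p\neq\theta$ by posterior consistency. Our proof needs none of these three results. One second-moment bound supplies everything required about the posterior, and Stein's blocks, with lengths that double, do the rest.

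The individual ideas are classical. Lemma 1 adapts the usual Chebyshev bound on the distance between a quantile and the mean. That the central limit theorem already forces a walk across square-root boundaries is a textbook exercise [3]. Our extension to general priors uses Wald's change of measure [12], the standard coupling of coins, and the known monotonicity of the posterior odds in the number of successes [4, Lemma 2.4].

# 3 Bayesian Statistical Model Checking

Fix $\theta\in(0,1)$. The hypotheses to be tested are

$$H_0: p\geqslant\theta \qquad\qquad H_1: p<\theta .$$

## 3.1 Bayesian Statistics

Let $\pi$ be a prior distribution on $(0,1)$ that gives positive mass to both $J_0=[\theta,1)$ and $J_1=(0,\theta)$. After $x$ successes in $n$ samples, the posterior is proportional to $u^x(1-u)^{n-x}\,\pi(du)$. The posterior odds are

$$\mathcal B(n,x)=\frac{\int_{J_0}u^x(1-u)^{n-x}\,\pi(du)}{\int_{J_1}u^x(1-u)^{n-x}\,\pi(du)},\qquad \mathcal B_n=\mathcal B(n,S_n). \tag{1}$$

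This is the statistic that [7, Equation (2)] calls the Bayes factor.

## 3.2 Algorithm

Given $T>1$, the algorithm samples until the time

$$N=\inf\{n\geqslant1:\ \mathcal B_n>T\ \text{ or }\ \mathcal B_n<1/T\}.$$

It accepts $H_0$ in the first case and $H_1$ in the second. The main theorem of [7], including its extension to mixtures, is the following.

**Theorem 1 (Termination)** *Let $\pi$ be a Beta distribution or a finite mixture of Beta distributions. Then $P_p(N<\infty)=1$ for all $p\in[0,1]$, $\theta\in(0,1)$ and $T>1$. (The proof is in Appendix A.1.)*

Since $T$ is arbitrary, $\mathcal B_n$ almost surely leaves any given compact subinterval of $(0,\infty)$. The theorem thus also covers unequal thresholds, as well as the usual normalization of the Bayes factor [6], in which (1) is divided by the prior odds.

For completeness, we also record the error bound of [7]. It concerns the event of stopping at stage $n$ with the wrong answer, and is not conditional on $N=n$.

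**Theorem 2** *Let $p\geqslant\theta$ and $n\geqslant 1$, and put $t_x=\max(\theta,x/n)$. Then*

$$P_p(N=n\text{ and }H_1\text{ is accepted})\leqslant\sum_{x\,:\,\mathcal B(n,x)<1/T}\binom nx t_x^{\,x}(1-t_x)^{n-x}.$$

*(The proof is in Appendix B.)*

## 3.3 Verification Over General Priors

In [7], other priors are handled by approximating them with Beta mixtures. Termination in fact holds without any approximation, even if the prior has atoms or has no mass near $p$.

**Theorem 3** *Let $\theta\in(0,1)$, and let $\pi$ be any probability distribution on $(0,1)$ with $\pi(J_0)>0$ and $\pi(J_1)>0$. Then $P_p(N<\infty)=1$ for all $p\in[0,1]$ and $T>1$. (The proof is in Appendix A.2.)*

# 4 Conclusions and Future Work

Under Beta priors and their finite mixtures, the algorithm stops because an undecided posterior confines the number of successes to a square-root window, and a random walk cannot stay in such a window forever. Termination persists for every prior on $(0,1)$ that gives both hypotheses positive probability. We have not studied how the number of samples at $p=\theta$ depends on the shape of the prior near $\theta$.

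# References

[1] F. J. Anscombe. Fixed-sample-size analysis of sequential observations. *Biometrics*, 10:89–100, 1954.

[2] R. H. Berk. Stopping times of SPRTs based on exchangeable models. *Ann. Math. Statist.*, 41(3):979–990, 1970.

[3] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

[4] E. Ekström and Y. Wang. Bayesian sequential composite hypothesis testing in discrete time. *ESAIM: Probab. Stat.*, 26:265–282, 2022. Numbering as in arXiv:2108.10866.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume I. Wiley, 3rd edition, 1968.

[6] H. Jeffreys. *Theory of Probability*. Clarendon Press, 1961.

[7] S. K. Jha, E. M. Clarke, C. J. Langmead, A. Legay, A. Platzer, and P. Zuliani. Statistical model checking for complex stochastic models in systems biology. Technical Report CMU-CS-09-110, Carnegie Mellon University, 2009.

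[8] S. K. Jha, E. M. Clarke, C. J. Langmead, A. Legay, A. Platzer, and P. Zuliani. A Bayesian approach to model checking biological systems. In *CMSB*, LNCS 5688, pages 218–234. Springer, 2009.

[9] J. B. Kadane, M. J. Schervish, and T. Seidenfeld. Reasoning to a foregone conclusion. *J. Amer. Statist. Assoc.*, 91(435):1228–1235, 1996.

[10] H. Robbins. Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.*, 58:527–535, 1952.

[11] C. Stein. A note on cumulative sums. *Ann. Math. Statist.*, 17(4):498–499, 1946.

[12] A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16(2):117–186, 1945.

[13] R. A. Wijsman. Exponentially bounded stopping time of sequential probability ratio tests for composite hypotheses. *Ann. Math. Statist.*, 42(6):1859–1869, 1971.

# Appendices

# A Termination of the Algorithm

## A.1 Termination for Beta Priors and Their Mixtures

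Let the prior be a mixture of finitely many distributions Beta$(\alpha_i,\beta_i)$, possibly just one. Put $K=1+\max_i(\alpha_i+\beta_i)$ and $c=\sqrt{K(T+1)}$.

**Lemma 1** *If $n\geqslant1$ and $1/T\leqslant\mathcal B(n,x)\leqslant T$, then $|x-n\theta|\leqslant c\sqrt n$.*

**Proof 1 (of Lemma 1)** Let $U$ have the posterior distribution, and let $f=x/n$. For a single Beta$(\alpha,\beta)$ prior, $U$ is Beta$(x+\alpha,\,n-x+\beta)$. Its variance is at most $1/n$, and its mean $m$ satisfies

$$(m-f)^2\leqslant|m-f|=\frac{|\alpha-(\alpha+\beta)f|}{n+\alpha+\beta}\leqslant\frac{\alpha+\beta}{n}.$$

Adding these two bounds gives

$$E\big[(U-f)^2\big]\leqslant K/n. \tag{2}$$

The posterior of a mixture is a convex combination of the posteriors of its components, so (2) holds for mixtures too.

By hypothesis, each of the events $U\geqslant\theta$ and $U<\theta$ has probability at least $1/(T+1)$. On one of them $\theta$ lies between $f$ and $U$, so that $|U-f|\geqslant|\theta-f|$. Hence

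$$\frac{(\theta-f)^2}{T+1}\leqslant E\big[(U-f)^2\big]\leqslant\frac Kn ,$$

which is the claim. ∎

**Proof 2 (of Theorem 1)** Suppose that the algorithm never stops. Lemma 1 at stages $n$ and $2n$, together with $1+\sqrt2<3$, shows that the event

$$E_n=\big\{\,|S_{2n}-S_n-n\theta|\leqslant3c\sqrt n\,\big\}$$

occurs for every $n\geqslant1$.

The difference $S_{2n}-S_n$ has the same distribution as $S_n$. If $p\neq\theta$, then $P_p(E_n)\to0$ by the weak law. If $p=\theta$, then $P_p(E_n)$ tends to a limit less than $1$ by the de Moivre–Laplace theorem. The events $E_1,E_2,E_4,\ldots$ depend on disjoint blocks of samples, so they are independent. In both cases, therefore,

$$P_p(N=\infty)\leqslant\prod_{k\geqslant0}P_p(E_{2^k})=0. \qquad\blacksquare$$

## A.2 Termination for General Priors

This subsection is not needed for Theorem 1. For the sake of symmetry, we now allow the point $\theta$ to be assigned to either of the intervals $J_0$ and $J_1$. Priors are always assumed to give both intervals positive mass.

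**Lemma 2** *If $p\geqslant\theta$ and the prior odds $\mathcal B_0=\pi(J_0)/\pi(J_1)$ lie in $[1/T,T]$, then $P_p(N<\infty)\geqslant\theta/T^2$.*

**Proof 3 (of Lemma 2)** Replacing $x$ by $x+1$ multiplies both integrands in (1) by $u/(1-u)$. This factor is at least $\theta/(1-\theta)$ on $J_0$ and at most $\theta/(1-\theta)$ on $J_1$. Thus $\mathcal B(n,x)$ is nondecreasing in $x$.

Let sampling continue forever, and consider the first time at which one more success would take the odds above $T$:

$$\tau=\inf\{n\geqslant0:\ \mathcal B(n+1,S_n+1)>T\}.$$

Then $\mathcal B_n\leqslant T$ whenever $n\leqslant\tau$. For $n=0$ this is assumed, and for $n\geqslant1$ we have $\mathcal B_n\leqslant\mathcal B(n,S_{n-1}+1)\leqslant T$.

Define finite measures $Q_j(A)=\int_{J_j}P_u(A)\,\pi(du)$ for $j=0,1$. By (1), $\mathcal B_n$ is the ratio of the masses that $Q_0$ and $Q_1$ give to the observed sequence of $n$ samples. So for every event $A$ determined by the first $n$ samples,

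$$Q_0(A\cap\{\tau\geqslant n\})\leqslant T\,Q_1(A). \tag{3}$$

Let $A_n$ be the event $S_n/n\geqslant\theta-n^{-1/4}$ if $\theta\in J_0$, and the event $S_n/n\geqslant\theta+n^{-1/4}$ otherwise. By the weak law as stated in Section 2.1, $P_u(A_n)$ tends to $1$ for $u\in J_0$ and to $0$ for $u\in J_1$. By (3) and bounded convergence,

$$Q_0(\tau=\infty)\leqslant Q_0(A_n^c)+T\,Q_1(A_n)\longrightarrow0 .$$

Changing failures into successes preserves the event $\tau<\infty$. Realizing $X_i$ as the indicator of $V_i\leqslant u$, with the $V_i$ independent and uniform on $(0,1)$, shows that $P_u(\tau<\infty)$ is nondecreasing in $u$. Therefore

$$\begin{aligned}
\pi(J_0)&=Q_0(\tau<\infty) &&\text{since } Q_0(\tau=\infty)=0\\
&\leqslant T\,Q_1(\tau<\infty) &&\text{by (3) with } A=\{\tau=n\},\text{ summed over } n\\
&\leqslant T\,\pi(J_1)\,P_p(\tau<\infty) &&\text{since } u\leqslant p \text{ on } J_1 .
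\end{aligned}$$

Hence $P_p(\tau<\infty)\geqslant\mathcal B_0/T\geqslant1/T^2$. Given $\tau=n$, the next sample is a success with probability $p\geqslant\theta$, and in that case $N\leqslant n+1$. ∎

**Proof 4 (of Theorem 3)** Exchanging successes with failures and reflecting the prior turns $p$, $\theta$ and $\mathcal B_n$ into $1-p$, $1-\theta$ and $1/\mathcal B_n$. It leaves $N$ unchanged, so we may assume $p\geqslant\theta$.

Fix $n\geqslant1$ and condition on the first $n$ samples. If $N>n$, the rest of the run is a fresh run of the algorithm whose prior is the current posterior, with odds in $[1/T,T]$. Lemma 2 gives

$$P_p(N=\infty)\leqslant(1-\theta/T^2)\,P_p(N>n).$$

Letting $n\to\infty$ yields $P_p(N=\infty)\leqslant(1-\theta/T^2)\,P_p(N=\infty)$, and so $P_p(N=\infty)=0$. ∎

# B Error Analysis

**Proof 5 (of Theorem 2)** Accepting $H_1$ at stage $n$ requires $\mathcal B(n,S_n)<1/T$. This event has probability

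$$\sum_{x\,:\,\mathcal B(n,x)<1/T}\binom nx p^x(1-p)^{n-x}.$$

The function $t\mapsto t^x(1-t)^{n-x}$ increases up to $x/n$ and decreases afterwards, so its maximum on $[\theta,1]$ is attained at $t_x$. Since $p\in[\theta,1]$, the bound follows term by term. ∎
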